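\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\gen}{\gamma_{\mathrm{en}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\diag}{diag}

\title[The optimal power gain of deterministic filters]{The optimal power gain of deterministic filters for finite and for precompact stable families of linear systems}
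\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For linear time-invariant systems with an unknown constant parameter, we determine the best worst case power gain from the disturbances to the estimation error among all causal, possibly nonlinear, estimators. The disturbances are deterministic with uniformly bounded local energy. The result covers finite families of stabilizable and detectable systems with finite-dimensional unstable part, and precompact families of uniformly exponentially stable systems. States may lie in Hilbert spaces, with bounded input and output operators. The optimal gain is the supremum, over probability weights on the models, of the value of a linear $H^\infty$ problem. Subfamilies of $m$ models determine it up to the sharp factor $\sqrt{m/(m-1)}$, whatever the state dimension. In contrast, the optimal gain with no allowance for transients is NP-hard to approximate within any constant factor.
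\end{abstract}

\maketitle

\section{Introduction}

We study how accurately a quantity $z=L_\sigma x$ can be reconstructed online when the state obeys
\[
\dot x(t)=A_\sigma x(t)+B_\sigma v(t),\qquad x(0)=\eta,
\]
and the available measurement is
\[
y(t)=C_\sigma x(t)+D_\sigma\mu(t).
\]
The initial state $\eta$, the disturbance $w=(v,\mu)$ and the constant parameter $\sigma\in\Sigma$ are deterministic and unknown.

For known $\sigma$, minimizing the disturbance energy leads to the Kalman filter \cite{Mor68}, and the smallest gain from $w$ to the error is given by $H^\infty$ filtering \cite{NagK91}. For unknown $\sigma$ one may design a single robust linear filter \cite{FuSX92}, or run one filter per model and combine the results \cite{Mag65}. Kunisch and Schr\"oder \cite{KunS25} take the second route. They minimize the entropic risk or the maximum of the individual energies. On a fixed horizon, they bound the distance to the Kalman filter of the true parameter by the spread of the parameters. This raises the question of what the best estimator can guarantee, both in their setting and for the partial differential equations which they name as a future topic.

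We answer this question for the power gain, that is, the worst ratio of the long run root mean square error to that of the disturbance. The family is either finite and possibly unstable, or precompact and stable, see Assumption~\ref{ass}. Take a probability weight $\lambda$ on finitely many models, and disturbances $w_\sigma$ under which all these models, started at rest, produce the same output. Suppose that this output vanishes up to a time $\tau$. Theorem~\ref{thm:main} states that the optimal power gain $\gamma_*$ is given by
\begin{equation}\label{eq:intro}
\gamma_*^2=\sup\frac{\int_0^\tau\E_\lambda|z_\sigma|^2\dd t+\int_\tau^\infty\Var_\lambda z_\sigma\dd t}{\int_0^\infty\E_\lambda|w_\sigma|^2\dd t},
\end{equation}
where the supremum runs over all such choices. For each $\gamma>\gamma_*$ we construct an estimator whose $L^2$ error on every horizon is at most $\gamma$ times the norm of $w$, plus a transient term. That term involves only $\eta$ and the largest energy of $w$ in a window of length one. The theorem also covers the distance to the stationary Kalman filter of the true parameter.

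Weights carried by $m$ models determine $\gamma_*$ up to the factor $\sqrt{m/(m-1)}$. For stable, controllable, finite-dimensional models, each weight is evaluated by Riccati equations. The transient term is essential for such a description. We prove that without it the optimal gain can be arbitrarily larger than $\gamma_*$, and is NP-hard to approximate within any constant factor.

The closest earlier results concern the error at one instant, for finitely many discrete-time models. Kjellqvist and Rantzer \cite{KjeR21} derive a minimax estimator for this criterion, and they list estimators with a prescribed $\ell_2$ gain and infinite model sets as future work. Kjellqvist \cite{Kje23} expresses the optimal level through convex combinations of the models and bounds it through pairs of models. For the accumulated error there is an additional difficulty: the least favorable combination depends on future data, while past estimates cannot be revised. That nonlinear designs can profit from ignoring transients was observed in robust control by Poolla and Shamma \cite{PooS95}.

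Our proof uses several known ideas. For a fixed weight we apply Arveson's distance formula \cite{Arv75}, as was done for linear control in \cite{FeiF85}. To serve all models at once we follow Blackwell's approachability principle \cite{Bla56}, implemented by exponential weights \cite{CesL06}. The main work is to turn a problem with memory, unstable modes and disturbances of unknown size into a game with small bounded payoffs.

\section{The deterministic formulation}

\subsection{The uncertain models}

We consider mild solutions of
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x&=A_\sigma x+B_\sigma v,& x(0)&=\eta,\\
y&=C_\sigma x+D_\sigma\mu,& z&=L_\sigma x+h_\sigma*y.
\end{aligned}
\end{equation}
Here $A_\sigma$ generates a strongly continuous semigroup on a real separable Hilbert space $X_\sigma$. The signals $v$ and $z$ take values in fixed real separable Hilbert spaces, while $y$ and $\mu$ take values in $\R^r$. The operators $B_\sigma,C_\sigma,L_\sigma$ are bounded and $D_\sigma$ is invertible. The kernel $h_\sigma$ is the impulse response of an exponentially stable finite-dimensional system without feedthrough.

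We call $z$ the target. State reconstruction corresponds to $L_\sigma=\mathrm{Id}$ and $h_\sigma=0$. For finite-dimensional models one may instead take $L_\sigma=0$ and let $h_\sigma*y$ be the stationary Kalman estimate of model $\sigma$. Uncertain noise weights are absorbed in $B_\sigma$ and $D_\sigma$.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(F)] The set $\Sigma$ is finite. Each $X_\sigma$ is a direct sum $X_\sigma^u\oplus X_\sigma^s$ of closed invariant subspaces. The semigroup is exponentially stable on $X_\sigma^s$, and the system induced on $X_\sigma^u$ is finite-dimensional, stabilizable and detectable.
\item[(S)] The semigroups and the kernels $h_\sigma$ decay exponentially and $B_\sigma$, $C_\sigma$, $L_\sigma$, $D_\sigma$, $D_\sigma^{-1}$ are bounded, all uniformly in $\sigma$. The maps $w\mapsto(y,z)$ on $L^2(0,\infty)$, taken with $\eta=0$, form a precompact set in the operator norm.
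\end{enumerate}
\end{assumption}

Every finite subfamily of a family of type (S) is of type (F).

\subsection{The gain of an estimator}

Pointwise norms are denoted by $|\cdot|$. We write $\|\cdot\|_{a,b}$ for the norm of $L^2(a,b)$ and $\|\cdot\|=\|\cdot\|_{0,\infty}$. Further we set
\begin{align*}
p(T)&=|\eta|+\sup\{\|w\|_{a,b}:0\le a\le b\le\min(a+1,T)\},\\
\pow(f)&=\limsup_{T\to\infty}T^{-1/2}\|f\|_{0,T}.
\end{align*}

\begin{definition}
An estimator is a map $y\mapsto\hz$ between locally square integrable signals such that, for every $T$, the restriction of $\hz$ to $(0,T)$ depends only on that of $y$. Its power gain is the infimum of all $\gamma>0$ such that
\[
\pow(z-\hz)\le\gamma\pow(w)
\]
for every $\sigma\in\Sigma$ and every trajectory of \eqref{eq:model} with $\sup_Tp(T)<\infty$.
\end{definition}

\subsection{A bank of observers}\label{sub:bank}

Let $\Sigma=\{1,\dots,N\}$ satisfy (F). Choose $K_k$ with range in $X_k^u$, and $M_k$ vanishing on $X_k^s$, such that $A_k-K_kC_k$ and $A_k-B_kM_k$ are exponentially stable. This is possible because both operators are block triangular. Consider the finite-dimensional observers
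\begin{equation}\label{eq:bank}
\dot{\hx}_k=A_k\hx_k+K_k\nu_k,\quad \hx_k(0)=0,\quad \nu_k=y-C_k\hx_k,\quad \hz_k=L_k\hx_k+h_k*y.
\end{equation}
They are exponentially stable as systems with input $y$. We write $\nu_k[y]$ and $\hz_k[y]$ when the data have to be specified.

Fix $\alpha>0$ below the decay rates of the finitely many stable systems which occur in this subsection and in Appendix~\ref{app:aux}. For $I\subset\Sigma$ put
\[
m_k(t)^2=\int_0^te^{-\alpha(t-s)}|\nu_k(s)|^2\dd s,\qquad m_I=\max_{k\in I}m_k.
\]
The letter $c$ denotes constants depending only on the family and on the level $\gamma$ chosen later. We have
\begin{equation}\label{eq:m}
m_k(t)\le\|\nu_k\|_{0,t},\quad \|m_k\|_{0,t}\le c\|\nu_k\|_{0,t},\quad \int_0^te^{-\alpha(t-s)}|\nu_k(s)|\dd s\le c\,m_k(t).
\end{equation}
Along a trajectory of model $k$, the observer error $d=x-\hx_k$ satisfies
\[
\dot d=A_kd+B_kv-K_k\nu_k,\qquad \nu_k=C_kd+D_k\mu,\qquad z-\hz_k=L_kd.
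\]
The stability of $A_k-K_kC_k$ gives
\begin{equation}\label{eq:true}
\|d\|_{0,T}+\|\nu_k\|_{0,T}\le c(\|w\|_{0,T}+|\eta|),\qquad \max_{[0,T]}\,(|d|+m_k)\le c\,p(T).
\end{equation}
Conversely, let any $y$, a time $a$ and a state $x(a)$ be given. Under the feedback
\begin{equation}\label{eq:feedback}
v=-M_kd,\qquad \mu=D_k^{-1}(\nu_k[y]-C_kd),
\end{equation}
model $k$ produces the output $y$ after time $a$. The stability of $A_k-B_kM_k$ gives
\begin{equation}\label{eq:canon}
\|w\|_{a,b}+\|z-\hz_k\|_{a,b}\le c(|d(a)|+\|\nu_k\|_{a,b}),\qquad a\le b\le\infty.
\end{equation}
For $a=0$ and $x(0)=0$ we call this $w$ the \emph{canonical disturbance} for $y$ in model $k$. By \eqref{eq:m} it satisfies $|d|\le c\,m_k$.

Measured data can be continued in a way that is cheap for several models at once. The proof is given in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:cont}
Let $\emptyset\ne I\subset\Sigma$ and $a\ge0$. From the restriction of $y$ to $(0,a)$ one can construct an extension $y^a$ to $(0,\infty)$ such that
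\[
|\nu_k[y^a](t)|\le c\,e^{-\alpha(t-a)}m_I(a),\qquad t>a,\quad k\in I.
\]
\end{lemma}

Note that $y^0=0$. Given a trajectory of a model $k\in I$, let $w^a$ equal $w$ on $(0,a)$ and continue by \eqref{eq:feedback} with the data $y^a$. With the same initial state, $w^a$ produces the output $y^a$ and a target $z^a$. It decays exponentially, and
\begin{equation}\label{eq:tail}
\|w^a\|_{a,\infty}+\|z^a-\hz_k[y^a]\|_{a,\infty}\le c(|d(a)|+m_I(a)).
\end{equation}

\section{Optimal filtering for uncertain systems}

\subsection{The optimal gain}

A \emph{weight} is a probability measure $\lambda$ on $\Sigma$ with finite support. We write $\E_\lambda$ for its expectation and $\Var_\lambda z_\sigma=\E_\lambda|z_\sigma-\E_\lambda z_\sigma|^2$.

A disturbance $w\in L^2(0,\infty)$ \emph{explains} $y$ in model $\sigma$ if it produces this output from $\eta=0$. An \emph{ensemble} $\bw=(w_\sigma)$ consists of one explanation of a common output $y$ in each model of the support of $\lambda$. Its targets are denoted by $z_\sigma$.

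\begin{definition}
For a weight $\lambda$, let $\gamma(\lambda)\in[0,\infty]$ be the smallest number such that
\begin{equation}\label{eq:Delta}
\Delta_\lambda(\bw,\tau):=\int_0^\tau\E_\lambda|z_\sigma|^2\dd t+\int_\tau^\infty\Var_\lambda z_\sigma\dd t\le\gamma(\lambda)^2\,\E_\lambda\|w_\sigma\|^2
\end{equation}
for all $\tau\ge0$ and all nonzero ensembles whose output vanishes on $(0,\tau)$. We set $\gamma_*=\sup_\lambda\gamma(\lambda)$.
\end{definition}

We can now state the main result. Its proof is completed in Section~\ref{sec:error}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] Every estimator has power gain at least $\gamma_*$, even if only $\eta=0$ is admitted.
\item[(ii)] For every finite $\gamma>\gamma_*$ there are an estimator and a constant $c_\gamma$ such that
\begin{equation}\label{eq:main}
\|z-\hz\|_{0,T}\le\gamma\|w\|_{0,T}+c_\gamma\,p(T)
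\end{equation}
for all $\sigma\in\Sigma$, all $T>0$, all $\eta$ and all $w\in L^2(0,T)$.
\end{enumerate}
In particular, the infimum of the power gains of all estimators equals $\gamma_*$.
\end{theorem}

For the rest of this section we assume (F) and fix a finite $\gamma>\gamma_*$. Two comparisons between models will be needed.

\begin{lemma}\label{lem:pair}
Let $j,k\in\Sigma$, possibly equal.
\begin{enumerate}
\item[(i)] If $w$ and $w'$ explain the same output in the models $k$ and $j$, then their targets satisfy $\|z-z'\|\le\gamma_*(\|w\|+\|w'\|)$.
\item[(ii)] For all data and all $t$ we have $|\hz_k(t)-\hz_j(t)|\le c(m_k(t)+m_j(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $j=k$, then $w-w'$ explains the output zero, and we let $\tau\to\infty$ in \eqref{eq:Delta}. Otherwise we take $\tau=0$ and the weight $(s,1-s)$. This gives
\[
\|z-z'\|^2\le\gamma_*^2\Big(\frac{\|w\|^2}{1-s}+\frac{\|w'\|^2}{s}\Big),
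\]
and the infimum over $s\in(0,1)$ yields (i). Part (ii) is proved in Appendix~\ref{app:aux}.
\end{proof}

\subsection{Minimizing the averaged error}

We use Arveson's distance formula \cite{Arv75}. Let a chain of closed subspaces of a Hilbert space be given, with orthogonal projections $\Pi$. The formula states that the distance of a bounded operator $U$ from the operators leaving every subspace of the chain invariant equals $\sup_\Pi\|(\mathrm{Id}-\Pi)U\Pi\|$. The distance is attained, by weak compactness.

\begin{proposition}\label{prop:linear}
For every weight $\lambda$ there is a linear estimator $F_\lambda$ such that all ensembles satisfy
\begin{equation}\label{eq:linear}
\E_\lambda\|z_k-F_\lambda y\|^2\le\gamma^2\,\E_\lambda\|w_k\|^2.
\end{equation}
\end{proposition}

\begin{proof}
The ensembles form a closed subspace $\mathcal B$ of a product of $L^2$ spaces. Since $\gamma>\gamma(\lambda)$, the formula
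\[
[\bw]^2=\gamma^2\,\E_\lambda\|w_k\|^2-\int_0^\infty\Var_\lambda z_k\dd t
\]
defines an equivalent Hilbert norm on $\mathcal B$, which we use from now on. By \eqref{eq:true}, the operator $U\bw=\E_\lambda(z_k-\hz_k)$ is bounded from $\mathcal B$ to $L^2(0,\infty)$.

Let $\mathcal B_\tau$ consist of the ensembles whose output vanishes on $(0,\tau)$. For these, all $\hz_k$ vanish on $(0,\tau)$. Hence
\[
\|U\bw\|_{0,\tau}^2=\Delta_\lambda(\bw,\tau)-\int_0^\infty\Var_\lambda z_k\dd t\le[\bw]^2,\qquad \bw\in\mathcal B_\tau.
\]
Apply the distance formula on $\mathcal B\oplus L^2(0,\infty)$ to the chain $\mathcal B_\tau\oplus L^2(\tau,\infty)$ and the operator $(\bw,f)\mapsto(0,U\bw)$. The lower left block $W$ of a best approximation satisfies $\|U-W\|\le1$ and $W\mathcal B_\tau\subset L^2(\tau,\infty)$ for all $\tau$.

Thus the restriction of $W\bw$ to $(0,\tau)$ depends only on that of $y$, and $F_\lambda y=\E_\lambda\hz_k[y]+W\bw$ is a causal linear function of $y$. By \eqref{eq:canon}, every square integrable $y$ with compact support is the output of an ensemble. So $F_\lambda$ extends by causality to all data. Finally,
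\[
\E_\lambda\|z_k-F_\lambda y\|^2=\int_0^\infty\Var_\lambda z_k\dd t+\|(U-W)\bw\|^2\le\gamma^2\,\E_\lambda\|w_k\|^2.\qedhere
\]
\end{proof}

The estimator $F_\lambda$ meets the level $\gamma$ only on average. We therefore record by how much it can miss this level in each model. Let $\lambda$ have support $I$, and let $\nu_l[y]\in L^2(0,\infty)$ for all $l\in I$. The \emph{score} of model $k\in I$ is
\begin{equation}\label{eq:score}
g_k(\lambda,y)=\sup\big\{\|z-F_\lambda y\|^2-\gamma^2\|w\|^2:\ w\text{ explains $y$ in model }k\big\}.
\end{equation}

\begin{lemma}\label{lem:score}
We have $\E_\lambda g_k(\lambda,y)\le0$ and $|g_k(\lambda,y)|\le c\max_{l\in I}\|\nu_l[y]\|^2$, with $c$ independent of $\lambda$.
\end{lemma}

\begin{proof}
The explanations in different models can be chosen independently, so the first claim follows from \eqref{eq:linear}. Let $w_l$ be the canonical disturbances for $y$, with targets $z_l$. Then $g_k\ge-\gamma^2\|w_k\|^2$. By \eqref{eq:linear}, some $l\in I$ satisfies $\|z_l-F_\lambda y\|\le\gamma\|w_l\|$. For every $w$ in \eqref{eq:score}, Lemma~\ref{lem:pair}(i) now gives
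\[
\|z-F_\lambda y\|\le\gamma_*\|w\|+2\gamma\|w_l\|.
\]
Since $\gamma_*<\gamma$, this implies $g_k\le c\|w_l\|^2$. We conclude with \eqref{eq:canon}.
\end{proof}

\subsection{Controlling the entropic risk of the scores}

Fix $\eps\in(0,1)$. The constants $c$ will not depend on it. Define the continuous nondecreasing functions
\[
\kappa_k(t)=\max\Big\{\|\nu_k\|_{0,t},\ \eps^{-8}\max_{[0,t]}m_k\Big\},\qquad \kappa=\min_k\kappa_k,
\]
and the times $t_i=\inf\{t:\kappa(t)\ge2^i\}\in(0,\infty]$ for $i\in\mathbb Z$. We call $(t_{i-1},t_i)$ the $i$-th \emph{stage}. As long as $\kappa=0$, equation \eqref{eq:bank} forces $y=0$, and we set $\hz=0$.

\begin{definition}\label{def:est}
At the beginning of stage $i$ set $S=2^i/\eps$, $\theta=\eps^{-4}S^{-2}$ and $G_1=\dots=G_N=0$. The stage is divided into consecutive blocks. On a block starting at time $a$ put
\begin{equation}\label{eq:weights}
I=\{k:\kappa_k(a)<S\},\qquad \lambda_k=\frac{e^{\theta G_k}}{\sum_{l\in I}e^{\theta G_l}}\quad(k\in I),
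\end{equation}
and use the estimate
\[
\hz=\E_\lambda\hz_k[y^a]+F_\lambda(y-y^a).
\]
The block ends at the first time $b$ at which the stage ends, or at which some $k\in I$ satisfies $\kappa_k(b)=S$ or $\|\nu_k\|_{a,b}=\eps^4S$. Then $g_k(\lambda,y^b-y^a)$ is added to $G_k$ for each $k\in I$. Both $y^a$ and $y^b$ are formed by Lemma~\ref{lem:cont} with the set $I$ of this block.
\end{definition}

The construction is causal. Within a stage the sets $I$ decrease, and they are nonempty because $\kappa\le2^i<S$. A model can end a block at most once through $\kappa_k=S$. It can do so at most $\eps^{-8}$ times through the other condition, because $\|\nu_k\|_{0,b}\le S$. Hence a stage has at most $3N\eps^{-8}$ blocks.

\begin{remark}
As in \cite{KunS25}, the weights \eqref{eq:weights} are the gradient of an entropic risk. There the risk is applied to the energies, so a model that fits the data badly gains weight. In \eqref{eq:score} the energy has the opposite sign. A model gains weight when the estimation error it permits is large compared with the energy it requires.
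\end{remark}

\section{Error analysis}\label{sec:error}

\subsection{The upper bound}

We first estimate the error of Definition~\ref{def:est} within one stage.

\begin{lemma}\label{lem:stage}
Let $t_{i-1}<t\le t_i$ with $t$ finite. Every trajectory of a model $k$ with $\kappa_k(t)<2^i/\eps$ satisfies
\[
\|z-\hz\|_{t_{i-1},t}\le\gamma\|w\|_{t_{i-1},t}+c\,\eps2^i+c\,\eps^{-4}\max_{[0,t]}|d|.
\]
\end{lemma}

\begin{proof}
For the analysis we end the current block at $t$ and include its scores. Model $k$ belongs to $I$ in every block $(a,b)$ considered. For all $l\in I$ we have $m_l\le\eps^8S$ on $[a,b]$. Lemma~\ref{lem:cont} gives $\|\nu_l[y^b-y^a]\|\le c\eps^4S$. By Lemma~\ref{lem:score}, the scores $g_l$ of the block satisfy $|g_l|\le c\eps^8S^2$ and $\E_\lambda g_l\le0$.

Hoeffding's lemma states that $\E e^{X}\le\exp(\E X+R^2/2)$ if $|X|\le R$. Therefore each block multiplies $\sum_{l\in I}e^{\theta G_l}$ by at most $e^{c\eps^8}$. Shrinking $I$ only decreases this sum. Since there are at most $3N\eps^{-8}$ blocks, the final value of $G_k$ satisfies
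\begin{equation}\label{eq:regret}
G_k\le\theta^{-1}(\ln N+c)\le c\,\eps^4S^2.
\end{equation}

Put $\rho=\eps^8S+\max_{[0,t]}|d|$ and fix a block. The disturbance $\widetilde w=w^b-w^a$ explains $\widetilde y=y^b-y^a$ in model $k$, with target $\widetilde z=z^b-z^a$. By \eqref{eq:tail} and \eqref{eq:score},
\[
\|\widetilde w\|\le\|w\|_{a,b}+c\rho,\qquad \|\widetilde z-F_\lambda\widetilde y\|^2\le\gamma^2\|\widetilde w\|^2+g_k.
\]
On $(a,b)$ causality gives
\[
z-\hz=(\widetilde z-F_\lambda\widetilde y)+(z^a-\hz_k[y^a])+\sum_{l\in I}\lambda_l(\hz_k[y^a]-\hz_l[y^a]).
\]
The last two terms have norm at most $c\rho$ in $L^2(a,\infty)$. This follows from \eqref{eq:tail} for the first of them, and from Lemmas~\ref{lem:cont} and~\ref{lem:pair}(ii) for the second. Minkowski's inequality, applied to the sum over the blocks, yields
\[
\|z-\hz\|_{t_{i-1},t}\le\gamma\|w\|_{t_{i-1},t}+\max(G_k,0)^{1/2}+c\,\eps^{-4}\rho.
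\]
The claim follows from \eqref{eq:regret} and $\eps^2S=\eps2^i$.
\end{proof}

The true model may have been excluded in early stages. To handle them we need a rough bound that is valid for all models.

\begin{lemma}\label{lem:rough}
For all data, all finite $t\le t_i$ and all $j\in\Sigma$ we have
\[
\|\hz-\hz_j\|_{0,t}\le c(2^i+\|\nu_j\|_{0,t}).
\]
In particular, $\hz$ is locally square integrable.
\end{lemma}

\begin{proof}
We compare with the switching rule of supervisory control \cite{Mor96}. At each time let $\hz_\circ=\hz_l$, where $l$ is the first index minimizing $m_l$. Lemma~\ref{lem:pair}(ii) gives $|\hz_\circ-\hz_j|\le c\,m_j$. Hence
\begin{equation}\label{eq:switch}
\|\hz_\circ-\hz_j\|_{0,s}\le c\|\nu_j\|_{0,s}\qquad\text{for all $j$ and $s$.}
\end{equation}
Consider a stage $n\le i$ with $t_{n-1}<t$ and put $s=\min(t_n,t)$. Choose $l$ with $\kappa_l(s)\le2^n$. The canonical disturbance for $y$ in model $l$ has $|d|\le c\eps^82^n$ on $[0,s]$. Applying Lemma~\ref{lem:stage} to it and using \eqref{eq:canon}, we find $\|\hz-\hz_l\|_{t_{n-1},s}\le c2^n$. By \eqref{eq:switch}, the same bound holds for $\hz-\hz_\circ$. We sum over $n\le i$ and use \eqref{eq:switch} once more.
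\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
First assume (F). Fix a trajectory of model $k$ and a horizon $T$. Write $R=\kappa_k(T)$ and $p=p(T)$. By \eqref{eq:true},
\begin{equation}\label{eq:R}
R\le c\|w\|_{0,T}+c\,\eps^{-8}p.
\end{equation}
Let $i_0$ be the largest integer with $2^{i_0}\le\eps R$, and set $a=\min(t_{i_0},T)$. If $R=0$, set $a=T$. In that case $y$, $\hz$ and all $\hz_j$ vanish on $(0,T)$.

We begin with the interval $(0,a)$. Choose $j$ with $\kappa_j(a)\le\eps R$, and form $y^a$ with $I=\{j,k\}$. We have $m_I(a)\le\eps R+cp$. The disturbance $w^a-w^0$ explains $y^a$ in model $k$. By \eqref{eq:tail} its norm is at most $\|w\|_{0,a}+c(\eps R+p)$. Its target equals $z-z^0$ on $(0,a)$, and $\|z^0\|\le c|\eta|$.

We compare it with the canonical disturbance for $y^a$ in model $j$. Since $\|\nu_j[y^a]\|\le c(\eps R+p)$, Lemma~\ref{lem:pair}(i) and \eqref{eq:canon} give
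\[
\|z-\hz_j\|_{0,a}\le\gamma\|w\|_{0,a}+c(\eps R+p).
\]
By Lemma~\ref{lem:rough}, the same estimate holds for $z-\hz$.

Each stage $i$ that meets $(a,T)$ satisfies $\eps R<2^i\le2R$. Thus Lemma~\ref{lem:stage} applies to model $k$ in all these stages. There are at most $2+\log_2(1/\eps)$ of them, and their numbers $2^i$ sum to at most $4R$. Minkowski's inequality and \eqref{eq:true} give
\[
\|z-\hz\|_{0,T}\le\gamma\|w\|_{0,T}+c\,\eps R+c_\eps\,p,
\]
where $c_\eps$ may depend on $\eps$. With \eqref{eq:R} we obtain \eqref{eq:main} at the level $\gamma+c\eps$. Since $\gamma>\gamma_*$ and then $\eps$ can be chosen freely, this settles case (F).

Now assume (S), and let $\delta>0$. Choose a finite subfamily whose maps $w\mapsto(y,z)$ form a $\delta$-net. Given a trajectory of model $\sigma$, run a $\delta$-close model $k$ of the net from rest with the same $w$, and call its output $y'$. Causality and uniform stability give
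\[
\|y-y'\|_{0,T}\le\delta\|w\|_{0,T}+c|\eta|.
\]
Adding $D_k^{-1}(y-y')$ to $\mu$ yields a disturbance $w'$ under which model $k$ produces $y$. If $z'$ is its target, then
\[
\|w-w'\|_{0,T}+\|z-z'\|_{0,T}\le c(\delta\|w\|_{0,T}+|\eta|).
\]
Moreover, the quantity $p(T)$ formed with $w'$ is at most $c\,p(T)$. These constants do not depend on $\delta$. The number $\gamma_*$ of the net does not exceed that of the family. We apply case (F) to the net at a fixed level strictly between $\gamma_*$ and $\gamma$, and obtain \eqref{eq:main} for small $\delta$.
\end{proof}

\subsection{The lower bound}

The idea is to repeat an unfavorable ensemble with signs that the estimator cannot anticipate.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $0<\gamma<\gamma_*$. Choose $\lambda$, $\tau$ and an admissible ensemble $\bw$ with $\Delta_\lambda(\bw,\tau)>\gamma^2\E_\lambda\|w_k\|^2$. We may restrict $\Sigma$ to the support $I$ of $\lambda$.

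Since the $w_k$ are square integrable, the observer errors and $m_I$ tend to zero. By \eqref{eq:tail}, the ensembles $(w_k^a)$ satisfy $\|w_k^a\|\to\|w_k\|$ as $a\to\infty$. After replacing $\bw$ by one of them, we may assume that the $w_k$ decay exponentially and that, for some $a>\tau$,
\begin{equation}\label{eq:bad}
\Delta:=\int_0^\tau\E_\lambda|z_k|^2\dd t+\int_\tau^a\Var_\lambda z_k\dd t>\gamma^2\,\E_\lambda\|w_k\|^2.
\end{equation}
Extend all signals by zero to negative times. For $\ell\ge a$ and signs $s_n=\pm1$, put
\[
\bar w_k(t)=\sum_{n\ge0}s_nw_k(t-n\ell).
\]
With $\eta=0$ these disturbances produce a common output, and hence a common estimate $\hz$. Denote their targets by $\bar z_k$. By exponential decay $p(T)$ is bounded for each of them. Uniformly in the signs,
\[
\ell\,\pow(\bar w_k)^2\le(\|w_k\|+o(1))^2\qquad\text{as }\ell\to\infty.
\]

Suppose that $s_0,\dots,s_{n-1}$ have been chosen, and average over the two values of $s_n$. On $(n\ell,n\ell+\tau)$ the estimate does not depend on $s_n$. By the parallelogram law, the average of $|\bar z_k(t)-\hz(t)|^2$ is at least $|z_k(t-n\ell)|^2$ there. On $(n\ell+\tau,(n+1)\ell)$ we use
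\[
\E_\lambda|\bar z_k(t)-\hz(t)|^2\ge\Var_\lambda\bar z_k(t).
\]
The average of the right-hand side is at least $\Var_\lambda z_k(t-n\ell)$. Hence one value of $s_n$ gives $\E_\lambda\|\bar z_k-\hz\|_{n\ell,(n+1)\ell}^2\ge\Delta$, and later signs do not affect this interval.

Choosing the signs successively, we obtain $\ell\,\E_\lambda\pow(\bar z_k-\hz)^2\ge\Delta$. For large $\ell$, inequality \eqref{eq:bad} shows that $\pow(\bar z_k-\hz)>\gamma\pow(\bar w_k)$ for some $k$.
\end{proof}

\begin{remark}
For finite $\Sigma$ the theorem describes all trade-offs between the models. Let $\gamma_\sigma>0$, and divide $B_\sigma$ and $D_\sigma$ by $\gamma_\sigma$. It follows that the power gains $\gamma_\sigma$ can be approached simultaneously if and only if $\Delta_\lambda(\bw,\tau)\le\E_\lambda[\gamma_\sigma^2\|w_\sigma\|^2]$ for all admissible $\lambda,\bw,\tau$. These constraints are linear in $(\gamma_\sigma^2)$. Minimizing a convex risk measure of the squared gains is therefore a convex problem.
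\end{remark}

\section{Computation of the optimal gain}

\subsection{Reduction to few models}

Let $\gamma_{*,m}$ be the supremum of $\gamma(\lambda)$ over the weights $\lambda=\frac1m\sum_{i=1}^m\delta_{\sigma_i}$, with repetitions allowed. For $N$ models there are at most $N^m$ such weights. The next result is an analogue of core-sets for the minimum ball problem \cite{BadC08}. We prove it by Maurey's sampling argument \cite{Pis81}.

\begin{theorem}\label{thm:few}
Under Assumption~\ref{ass}, for every $m\ge2$,
\[
\gamma_{*,m}\le\gamma_*\le\sqrt{\frac{m}{m-1}}\;\gamma_{*,m}.
\]
The factor cannot be improved, even if $\gamma_{*,m}$ is replaced by the supremum of the optimal power gains of all subfamilies of at most $m$ models.
\end{theorem}

\begin{proof}
Fix admissible $\lambda,\bw,\tau$. Let $\lambda'$ be the empirical measure of $m$ independent samples from $\lambda$. Restricting the ensemble gives $\Delta_{\lambda'}(\bw,\tau)\le\gamma_{*,m}^2\E_{\lambda'}\|w_\sigma\|^2$. Averaging over the samples turns $\E_{\lambda'}$ into $\E_\lambda$ and $\Var_{\lambda'}$ into $(1-1/m)\Var_\lambda$. This proves the upper bound, and the lower bound is immediate.

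For sharpness take $y=\mu\in\R$, $L_k=0$ and $h_k(t)=e^{-t}b_k$, with an orthonormal basis $b_1,\dots,b_N$. Then $\gamma(\lambda)^2=1-\sum_k\lambda_k^2$. Its maximum is $1-1/N$, and it is $1-1/m$ over weights on $m\le N$ models. Let $N\to\infty$.
\end{proof}

\subsection{A Riccati test}

Consider finite-dimensional models with $h_k=0$, $A_k$ Hurwitz and $(A_k,B_k)$ controllable. Fix $\gamma>0$ and a weight $\lambda$, and let $k$ run over its support. Put $Q_k=D_kD_k^\top$ and $\mathbf A=\diag(A_k)$. Define the symmetric matrix $\mathbf W$ by
\[
\xi^\top\mathbf W\xi=\min_{y\in\R^r}\E_\lambda|D_k^{-1}(y-C_k\xi_k)|^2-\gamma^{-2}\Var_\lambda(L_k\xi_k),\qquad\xi=(\xi_k).
\]

\begin{proposition}
In this setting, if $\gamma>\gamma(\lambda)$, there are symmetric matrices $P_k$ and $Y$ with
\begin{gather*}
A_k^\top P_k+P_kA_k+P_kB_kB_k^\top P_k=C_k^\top Q_k^{-1}C_k-\gamma^{-2}L_k^\top L_k,\\
\mathbf A^\top Y+Y\mathbf A-Y\diag(\lambda_k^{-1}B_kB_k^\top)Y+\mathbf W=0,\\
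\diag(\lambda_kP_k)+Y\succeq0.
\end{gather*}
One may take the antistabilizing solutions $P_k$ and the stabilizing solution $Y$. Conversely, the existence of symmetric matrices with these three properties implies $\gamma\ge\gamma(\lambda)$.
\end{proposition}

\begin{proof}
Split $\E_\lambda\|w_k\|^2-\gamma^{-2}\Delta_\lambda(\bw,\tau)$ at time $\tau$. Insert $y=0$ before $\tau$, and minimize over $y(t)$ after $\tau$. With $x=(x_k)$ the result is
\[
\E_\lambda\int_0^\tau\big(|v_k|^2+|D_k^{-1}C_kx_k|^2-\gamma^{-2}|L_kx_k|^2\big)\dd t+\int_\tau^\infty\big(\E_\lambda|v_k|^2+x^\top\mathbf Wx\big)\dd t.
\]
If the Riccati equations hold, completing squares bounds this from below by $x(\tau)^\top(\diag(\lambda_kP_k)+Y)x(\tau)$. This proves the converse.

Let $\gamma>\gamma(\lambda)$. The cases $\tau\to\infty$ and $\tau=0$ show that each of the above costs, taken over $(0,\infty)$ from rest, is coercive in its control. We use the following facts from \cite{Wil71} on controllable stable systems with coercive quadratic cost. The Riccati equation has a stabilizing and an antistabilizing solution. With our sign conventions, $\xi^\top Y\xi$ is the infimal cost starting from $\xi$, and $\xi_k^\top P_k\xi_k$ is the infimal cost of reaching $\xi_k$ from rest in arbitrary time. Since the displayed expression is nonnegative, the matrix inequality follows.
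\end{proof}

For $\gamma=\infty$ the first equation is the stationary version of the equation for the precision matrices in \cite{KunS25}.

\subsection{The distance to the true Kalman filter}

When the target is the output of a filter, the optimal gain is the largest radius in a family of weighted minimum ball problems. Let $H_\sigma(\omega)$ be the Fourier transform of $h_\sigma$, and set
\[
\Phi_\sigma(\omega)=T_\sigma(\omega)T_\sigma(\omega)^*+D_\sigma D_\sigma^\top,\qquad T_\sigma(\omega)=C_\sigma(i\omega-A_\sigma)^{-1}B_\sigma.
\]

\begin{proposition}
If (S) holds and $L_\sigma=0$ for all $\sigma$, then
\[
\gamma_*^2=\sup_{\omega\in\R}\ \sup_{0\ne f\in\mathbb C^r}\ \min_u\ \sup_{\sigma\in\Sigma}\frac{|u-H_\sigma(\omega)f|^2}{f^*\Phi_\sigma(\omega)^{-1}f},
\]
where $u$ ranges over the complexified target space.
\end{proposition}

\begin{proof}
The targets vanish as long as $y$ does, so $\Delta_\lambda=\int_0^\infty\Var_\lambda(h_\sigma*y)\dd t$. Let $f(\omega)$ be the Fourier transform of $y\in L^2(0,\infty)$. The least energy of a disturbance on the whole real line producing $y$ is $\frac1{2\pi}\int f^*\Phi_\sigma^{-1}f\dd\omega$. Explanations of long delays of $y$ approach this value: truncate $v$ in the remote past and correct $\mu$ accordingly. Delays of such signals exhaust a dense subset of $L^2(\R)$ up to translation. Plancherel's theorem and concentration near the frequencies $\pm\omega$ therefore give
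\[
\gamma(\lambda)^2=\sup_{\omega,\,f\ne0}\frac{\min_u\E_\lambda|u-H_\sigma(\omega)f|^2}{\E_\lambda f^*\Phi_\sigma(\omega)^{-1}f}.
\]
For fixed $\omega$ and $f$, pass to the weight proportional to $\lambda_\sigma f^*\Phi_\sigma(\omega)^{-1}f$. The minimax theorem, with $u$ in a sufficiently large weakly compact ball, then yields the claim.
\end{proof}

\subsection{The role of the transient term}

Let $\gen$ be the infimum of all $\gamma$ for which some estimator satisfies \eqref{eq:main} with $c_\gamma=0$ whenever $\eta=0$. Theorem~\ref{thm:main} shows that $\gamma_*\le\gen$. It also shows that the two numbers are finite together, since $p(T)\le\|w\|_{0,T}$ for $\eta=0$. Quantitatively they are very different. The following result is proved in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Consider finite families of finite-dimensional models with integer matrices, $A_\sigma$ Hurwitz, $D_\sigma=\mathrm{Id}$ and $h_\sigma=0$.
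\begin{enumerate}
\item[(i)] For every $q\ge1$ there is such a family of $2^q$ models with $\gamma_*\le2$ and $\gen\ge\sqrt q/8-1/2$.
\item[(ii)] For every $K\ge1$ it is NP-hard to approximate $\gen$ within the factor $K$.
\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{Comparison with the risk of the energy}

Take scalar models with $A_1=0$, $A_2=-3/4$, $B=C=D=L=1$ and $h=0$. The estimator $\hz=y$ shows that $\gamma_*\le1$.

Let model $1$ be true, let $\mu=0$, and let a compactly supported $v$ move the state from $0$ to $1$. The two Kalman estimates tend to $1$ and $2/5$, and their precisions tend to $1$ and $2$. The first residual energy stays bounded, while the second diverges. Hence the expected, entropic and worst case estimators of \cite{KunS25} eventually give model $2$ a coefficient of at least $1/2$ in their precision weighted mean. Their upper limit is at most $3/5$. Since $\pow(w)=0$, they all have infinite power gain.

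\subsection{Comparison with linear estimators}

Let $b_1,b_2,b_3\in\R^2$ be unit vectors with sum zero, let $K>0$, and consider
\[
\dot x=-x+Kv,\qquad y=b_kx+\mu,\qquad z=x.
\]
For $v=1$ and $\mu=0$ the three outputs sum to zero. So do the three estimates of any linear estimator, whereas each target tends to $K$. Thus every linear estimator, even a time-varying one, has power gain at least $K$.

In an ensemble we have $|z_k|=|\mu_k|$ while $y=0$. For $j\ne k$ we also have
\[
|\mu_j-\mu_k|^2=x_j^2+x_jx_k+x_k^2\ge\tfrac14|z_j-z_k|^2.
\]
Hence $\Var_\lambda z_k\le4\Var_\lambda\mu_k$, and $\gamma_*\le2$ for every $K$.

\subsection{Heat equation with uncertain conductivity}

Let $A_\sigma=\nabla\cdot(\sigma\nabla)$ on $L^2(\Omega)$, with Dirichlet conditions on a bounded domain $\Omega$. Let $\Sigma$ be any set of measurable functions with $0<\sigma_0\le\sigma\le\sigma_1$. Fix bounded $B,C$ and an invertible $D$, and take $z=x$.

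The semigroups are uniformly exponentially stable. The resolvents $(i\omega-A_\sigma)^{-1}$ and their adjoints are uniformly bounded from $L^2(\Omega)$ to $H_0^1(\Omega)$. They are therefore uniformly approximated by their compressions to finitely many Dirichlet eigenfunctions of the Laplacian. They are also uniformly Lipschitz in $\omega$ and bounded by $1/|\omega|$. By the Arzel\`a--Ascoli theorem, (S) holds. Theorems~\ref{thm:main} and~\ref{thm:few} thus apply, although both the state and the parameter are infinite-dimensional.

\section{Conclusion}

Under Assumption~\ref{ass}, the optimal power gain among all causal estimators is given by \eqref{eq:intro}. It is approached by linear estimators for averaged models, with weights driven by an entropic risk of accumulated scores. We have not optimized the constant $c_\gamma$, which depends on the family and on $\gamma$. Infinite families of unstable systems, known inputs and nonlinear dynamics are not covered.

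\appendix

\section{Technical proofs}

\subsection{Auxiliary results on the bank}\label{app:aux}

For $I\subset\Sigma$, collect the $\hx_k$ and the states of stable realizations of $h_k*y$, $k\in I$, into a finite-dimensional vector $\xi$. Fix $j\in I$ and substitute $y=C_j\hx_j+\nu_j$. This gives a linear time-invariant system $\mathcal S_I$ with state $\xi$, input $\nu_j$, output $(\nu_k)_{k\in I}$ and $\xi(0)=0$. Every input corresponds to exactly one $y$. The system is stabilizable, since the feedback $\nu_j=-C_j\hx_j$ means $y=0$.

We use the following observation. If a quotient of $\mathcal S_I$, or of its reachable part, is detectable, then output injection represents its state $\bar\xi$ as the state of an exponentially stable system driven by $(\nu_k)_{k\in I}$. By \eqref{eq:m},
\begin{equation}\label{eq:quot}
|\bar\xi(t)|\le c\,m_I(t).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
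The quotient of $\mathcal S_I$ by its unobservable subspace is observable and stabilizable. After time $a$, let $\nu_j$ be a stabilizing feedback of its state $\bar\xi$, and let $y^a$ be the corresponding data. Then all $\nu_k$, $k\in I$, are bounded by $c\,e^{-\alpha(t-a)}|\bar\xi(a)|$. Now apply \eqref{eq:quot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}(ii)]
Take $I=\{j,k\}$ and restrict $\mathcal S_I$ to its reachable subspace. Let $\mathcal N$ be the part of the unobservable subspace that belongs to eigenvalues with nonnegative real part. Given $\xi_1\in\mathcal N$, steer the state to $\xi_1$ at time $1$, and set $\nu_j=0$ afterwards. Then $\nu_k$ also vanishes after time $1$.

By \eqref{eq:canon}, the canonical disturbances in both models are square integrable. Part (i) of the lemma and \eqref{eq:canon} give $\hz_k-\hz_j\in L^2(0,\infty)$. For $t\ge1$ this function is an exponential polynomial whose exponents have nonnegative real part, so it vanishes there. Thus $\hz_k-\hz_j$, which is a linear function of $\xi$, vanishes on $\mathcal N$. It is therefore a linear function of the state of the quotient by $\mathcal N$. This quotient is detectable, and \eqref{eq:quot} gives the claim.
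\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We encode independent sets of a graph in an online prediction problem. Related reductions are known for Littlestone's dimension \cite{Man23}. Let $N=2^q$, and let a graph on $\Sigma=\{\pm1\}^q$ have independence number $\beta$. We first use models with delays and remove the delays at the end.

\emph{The models.} Let $\phi=(\phi_\rho)_{\rho\in\Sigma}$ solve $\dot\phi=-\phi+v$, with $\phi=0$ for $t\le0$. Then $\|\phi\|_{0,T}\le\|v\|_{0,T}$. Model $\sigma$ has the targets $z_i(t)=\sigma_i\phi_\sigma(t-i)$, $1\le i\le q$, and the outputs
\begin{gather*}
y_0=N\phi_\sigma+\mu_0,\qquad y_i'(t)=N\sigma_i\phi_\sigma(t-i-1)+\mu_i'(t)\quad(1\le i\le q),\\
y_\rho=\mu_\rho+\begin{cases}N\phi_\sigma,&\rho=\sigma,\\ 0,&\rho\text{ adjacent to }\sigma,\\ N^2\phi_\rho,&\text{otherwise,}\end{cases}\qquad(\rho\in\Sigma).
\end{gather*}
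In an ensemble, the channels $y_i'$ give $\int_0^\infty\Var_\lambda z\dd t\le N^{-2}\E_\lambda\|\mu'\|^2$. If $y=0$ on $(0,\tau)$, the channel $y_0$ gives $\E_\lambda\|z\|_{0,\tau}^2\le qN^{-2}\E_\lambda\|\mu_0\|^2$. Since $\sqrt q/N\le1/2$, we obtain $\gamma_*\le1/2$.

\emph{An upper bound for $\gen$.} We use the halving algorithm \cite{Lit88}. For each $t\ge0$ put $a=y_0(t)/N$. Let $I$ consist of the vertices $\rho$ which satisfy $|y_\rho(t)|>|y_0(t)|/2$ while none of their neighbors does. This set is independent. At time $t+i$, keep those $\rho\in I$ for which $\rho_l$ is the sign of $a\,y_l'(t+l+1)$ for all $l<i$. Set $\hz_i(t+i)$ equal to $a$ times the majority value of $\rho_i$ among them, using $+1$ for ties and for the empty set. On $(0,i)$ set $\hz_i=0$.

Fix $T$. Let $n(t)$ be the Euclidean norm of those samples $\mu_0(t)$, $\mu_\rho(t)$, $\mu_l'(t+l+1)$ whose time argument is at most $T$. Then $|a-\phi_\sigma(t)|\le n(t)/N$. If $n(t)<|y_0(t)|/4$, the true vertex lies in $I$ and is kept up to time $T$. Each wrong vote at least halves the set of vertices in $I$ that agree with $\sigma$ so far. So at most $\log_2\beta$ votes are wrong. Otherwise $|a|\le4n(t)/N$. In both cases
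\[
\Big(\sum_{i:\,t+i\le T}|z_i(t+i)-\hz_i(t+i)|^2\Big)^{1/2}\le2\sqrt{\log_2\beta}\;|\phi_\sigma(t)|+\frac{9\sqrt q}{N}\,n(t).
\]
Taking the $L^2(0,T)$ norm gives $\gen\le2\sqrt{\log_2\beta}+5$.

\emph{A lower bound for $\gen$.} Draw $\sigma$ uniformly from an independent set $I$ of size $\beta$. Let $f(t)=\sqrt2\sin(\pi t)$ on $[0,1]$ and $f=0$ elsewhere. Take $\mu=0$ and choose $v$ such that $\phi_\sigma=f$, $\phi_\rho=f/N$ for $\rho\in I\setminus\{\sigma\}$, and $\phi_\rho=0$ for $\rho\notin I$. Then $\|w\|^2\le\frac54(1+\pi^2)<16$.

Up to time $i+1$ the output depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{i-1}$. Hence the expected squared error of any estimator on $(0,q+1)$ is at least $\sum_i\E V_i$, where $V_i$ is the conditional variance of $\sigma_i$ given these signs. The entropy in bits of a random sign is at most the square root of its variance. The chain rule for entropy therefore gives
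\[
\log_2\beta\le\sum_{i=1}^q\E\sqrt{V_i}\le\Big(q\sum_{i=1}^q\E V_i\Big)^{1/2}.
\]
Thus $\gen\ge(\log_2\beta)/(4\sqrt q)$.

\emph{Removing the delays.} Replace each unit delay by the transfer function $(1+s/M)^{-M}$, with $M=N^6$. This is the Laplace transform of a probability density with mean $1$ and variance $1/M$. Hence it differs from $e^{-i\omega}$ at $s=i\omega$ by at most $|\omega|/\sqrt M$. Because of the factor $(1+s)^{-1}$ in $\phi$, the maps $v\mapsto y$ and $v\mapsto z$ each change in norm by at most $N\sqrt q\,(q+1)/\sqrt M\le1$.

An output of either family is therefore reproduced in the other by changing only $\mu$. On every horizon the new trajectory satisfies $\|w'\|\le2\|w\|$ and $\|z-z'\|\le\|w\|$. So each of $\gamma_*$ and $\gen$ for one family is at most one plus twice its value for the other. The new family has Hurwitz realizations with integer matrices, computable in time polynomial in $N$. It satisfies
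\begin{equation}\label{eq:gap}
\gamma_*\le2,\qquad \frac{\log_2\beta}{8\sqrt q}-\frac12\le\gen\le4\sqrt{\log_2\beta}+11.
\end{equation}
The graph without edges proves (i).

For (ii) put $\delta=(128K)^{-2}$. For large $q$, by \eqref{eq:gap}, an approximation of $\gen$ within the factor $K$ distinguishes $\beta\le N^\delta$ from $\beta\ge N^{1/2}$. It thus determines $\beta$ up to the factor $N^{1-\delta}$. Any graph can be padded to $2^q$ vertices, at most doubling its size and leaving $\beta$ unchanged, by adding vertices adjacent to all others. Zuckerman \cite{Zuc07} proved that, for every $\delta'>0$, approximating the clique number of a graph on $n$ vertices within $n^{1-\delta'}$ is NP-hard. Passing to the complement graph and taking $\delta'=\delta/2$ proves (ii). \qed

\end{document}
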